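\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\surf}{\mathsf{surf}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\tilt}{\mathsf{tilt}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\sqw}{\mathsf{sq}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\fy}{f_{\mathrm{yes}}}
\newcommand{\fn}{f_{\mathrm{no}}}

\title{How much does surface area cost in testing linear juntas?}
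\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean function on Gaussian space is a \emph{linear $k$-junta} if it factors through a linear map of rank $k$. De, Mossel and Neeman showed that linear $k$-juntas of surface area at most $s$ can be tested with $\poly(k,s,1/\epsilon)$ non-adaptive queries, and that $s^{1/10}$ such queries are needed.

We determine the exponent of $s$ for every $k\neq 4$. Let $\alpha_k=\min\{k/2,\ 2-2/(k+2)\}$. We give a non-adaptive tester with the same guarantee that makes $s^{\alpha_k}\cdot\poly(k,1/\epsilon,\log s)$ queries in any ambient dimension. For each fixed $k\ne4$ we prove that $s^{\alpha_k-o(1)}$ non-adaptive queries are necessary. For $k=4$ we show that the exponent lies between $8/5$ and $5/3$.
\end{abstract}

\section{Introduction}

A property tester~\cite{BLR93,RS96} queries a function $f$ at a few points and decides whether $f$ has a given property or must be changed on an $\epsilon$ fraction of its domain to acquire it. The tester is \emph{non-adaptive} if it fixes all of its queries before seeing any answer. A central example is the property of depending on only $k$ coordinates of the Boolean cube~\cite{FKRSS04}. Its non-adaptive query complexity turned out to have the unexpected exponent $3/2$ in $k$~\cite{Bla08,CSTWX17}.

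De, Mossel and Neeman~\cite{DMN19} introduced a basis-free version of this problem. Call $f:\R^n\to\{-1,1\}$ a \emph{linear $k$-junta} if $f(x)$ depends only on the projection of $x$ to some subspace of dimension at most $k$, and measure distances with the standard Gaussian. This class cannot be tested without a regularity assumption. The main theorem of~\cite{DMN19} says that a bound $s$ on the Gaussian surface area is enough: $\poly(k,s,1/\epsilon)$ non-adaptive queries then suffice, whatever $n$ is. The same paper proves a non-adaptive lower bound of $s^{1/10}$. The degree of the upper bound is not stated there, but following the parameter choices gives $s^{28}$.

\begin{question}
Which power of $s$ governs the non-adaptive query complexity of testing linear $k$-juntas?
\end{question}

The answer depends on $k$. Define
\[
\alpha_k=\min\Big\{\frac k2,\ 2-\frac{2}{k+2}\Big\},\qquad\text{so that}\qquad
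(\alpha_1,\alpha_2,\dots)=\Big(\frac12,\,1,\,\frac32,\,\frac53,\,\frac{12}7,\,\frac74,\dots\Big).
\]
Our first result, proved in Sections~\ref{sec:alg} and~\ref{sec:restrict}, keeps the guarantee of~\cite{DMN19} and makes the exponent of $s$ smaller than $2$ for every $k$.

\begin{theorem*}
There is a non-adaptive algorithm that makes $s^{\alpha_k}\cdot\poly(k,1/\epsilon,\log s)$ queries to $f:\R^n\to\{-1,1\}$ and tells apart the following two cases.
\begin{enumerate}
\item $f$ is a linear $k$-junta of surface area at most $s$.
\item $f$ is $\epsilon$-far from all linear $k$-juntas of surface area at most $(1+\epsilon)s$.
\end{enumerate}
\end{theorem*}

Our second result, proved in Section~\ref{sec:lb}, shows that these exponents are the right ones.

\begin{theorem*}
Fix $k\ne 4$ and a sufficiently small $\epsilon=\epsilon_k>0$. In every dimension $n>k$, a non-adaptive algorithm with the above guarantee makes at least $s^{\alpha_k-o(1)}$ queries. For $k=4$ it makes at least $s^{8/5-o(1)}$ queries.
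\end{theorem*}

The gap between $8/5$ and $5/3$ at $k=4$ remains open. We have not optimized the polynomial in $k$, $1/\epsilon$ and $\log s$. We count only queries, and our tester is not computationally efficient.

\subsection{Related work}

\paragraph{Testing linear juntas.}
In a second paper, De, Mossel and Neeman~\cite{DMN21} gave a tolerant non-adaptive tester with $k^{\poly(s/\epsilon)}$ queries. It has since been applied to the testing of convex sets~\cite{DNOS24,Nad26}. That tester solves a harder problem, at a cost exponential in $s$. We know of no published improvement to either of the non-adaptive exponents in~\cite{DMN19}.

\paragraph{Testing surface area.}
Gaussian surface area entered learning theory through~\cite{KOS08}. Kothari, Nayyeri, O'Donnell and Wu~\cite{KNOW14} and Neeman~\cite{Nee14} showed that it can be tested by measuring noise sensitivity. Their test is our first step. Lemma~\ref{lem:surface} is a variant of their smoothing and thresholding argument, combined with averaging over a subspace as in~\cite{DMN19}.

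\paragraph{Dimension reduction and variance reduction.}
Ghazi, Kamath and Raghavendra~\cite{GKR18} reduced the dimension of low-degree polynomials by substituting a Gaussian matrix times a unit vector. We use the same substitution, but need the new dimension to be only polylogarithmic in the degree. Subtracting a learned approximation to speed up Monte Carlo integration is an old idea, going back to Bakhvalov; see~\cite{OGC17,LPSZ23}.

\subsection{Techniques}

We first restrict $f$ to a random sphere of dimension $m=\poly(k,1/\epsilon,\log s)$ and prove that its distance to linear $k$-juntas survives. On this sphere a union bound over all candidate subspaces is cheap. A junta of surface area $s$ is nearly constant on each of about $s^k$ cells, so counting collisions, in the manner of~\cite{GR00}, gives a tester with about $s^{k/2}$ queries.

For larger $k$ we follow~\cite{DMN19} in checking that the gradients of a smoothed function lie in a common subspace. The normalized gradients at scale $1/s$ of a far function leave any given subspace by $1/s$ on average. So, for some $p$, they leave it by about $1/(ps)$ on a $p$ fraction of the sphere. Plain sampling would detect this with $s^2$ queries. We instead learn $f$ locally as a function of $k$ variables and sample only the error. If the learning fails we may reject.

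The lower bound starts, like that of~\cite{DMN19}, from thin parallel tubes with a random direction and independent random signs. Think of the position along a tube as time. The far instances of~\cite{DMN19} flip every tube at a single instant. We flip the tubes gradually, at times given by a branching random walk. At fine scales this produces a rough boundary resembling fractal percolation~\cite{Man74}. For $k\ge5$ we also confine the flipping of each tube to a short burst, and use the coarse scales of the walk to hide when the bursts occur. The random signs conceal the direction of time, so the first-order information cancels, as in Ingster's method of random signs~\cite{Ing93}. We track this cancellation through the tree by a recursion reminiscent of broadcasting on trees~\cite{EKPS00}.

\section{Preliminaries}

We assume $n>k$ and $s\ge1$. Euclidean spaces carry the standard Gaussian measure $\gamma$, and the unit sphere $\Sph\subset\R^m$ carries the uniform probability measure. Boolean functions are measurable and take values in $\{-1,1\}$. On either space, an \emph{$E$-junta} is a function of the projection $\Pi_Ex$, and $\Av_Ef$ is the conditional expectation of $f$ given $\Pi_Ex$. For Boolean $f$, let $\dist_k(f)$ be the infimum of $\Pr[f\ne g]$ over Boolean linear $k$-juntas $g$. Then
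\begin{equation}\label{eq:dist}
1-2\dist_k(f)=\sup_{\dim E\le k}\E|\Av_Ef|=\sup_g\E[fg],
\end{equation}
where $g$ ranges over the linear $k$-juntas with values in $[-1,1]$.

\subsection{Smoothing and surface area}

We write $D$ for the derivative and $P_tf(x)=\E_yf(e^{-t}x+\sqrt{1-e^{-2t}}\,y)$ for the Ornstein--Uhlenbeck semigroup. Thus $P_t=e^{-t\mathcal N}$, where $\mathcal Nh=\inp{x}{Dh}-\tr D^2h$ multiplies Hermite polynomials of degree $j$ by $j$. If $|f|\le1$, integration by parts and Bessel's inequality give the pointwise bounds
\begin{equation}\label{eq:grad}
|DP_tf|^2\le\frac1{e^{2t}-1}\le\min\Big\{\frac1{2t},\frac1{2t^2}\Big\},\qquad
\|D^2P_tf\|_F^2\le\frac{2}{(e^{2t}-1)^2}\le\frac1{2t^2}.
\end{equation}

The surface area of a set $A$ is $\surf(A)=\liminf_{\delta\to0}\gamma(A_\delta\setminus A)/\delta$, where $A_\delta$ is the $\delta$-neighborhood of $A$. We put $\surf(f)=\surf(\{f=1\})$. For independent Gaussians $x,y$, let $x_\phi=x\cos\phi+y\sin\phi$ and $\NS_\phi(f)=\Pr[f(x)\ne f(x_\phi)]$. This is subadditive in $\phi$ and nondecreasing on $[0,\pi/2]$. Moreover $\E|f-P_tf|=2\NS_\phi(f)$ for $\phi=\arccos e^{-t}\le\sqrt{2t}$.

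\begin{fact}[Ledoux~\cite{Led94}]\label{fact:ledoux}
For Boolean $f$ and $\phi\in[0,\pi/2]$, $\NS_\phi(f)\le\sqrt{2/\pi}\,\phi\,\surf(f)$.
\end{fact}

\begin{fact}[Co-area inequality~\cite{BH97}]\label{fact:coarea}
If $h$ is smooth and Lipschitz, then $\int_\R\surf(\{h>a\})\,da\le\E|Dh|$.
\end{fact}

\begin{fact}[Diaconis and Freedman~\cite{DF87}]\label{fact:df}
If $z$ is uniform on $\Sph$, the projection of $\sqrt m\,z$ to an $r$-dimensional subspace is within total variation distance $O(r/m)$ of a standard Gaussian.
\end{fact}

\subsection{Inequalities for Hellinger distance}

Let $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $\Hel$ dominates total variation distance. Its square is at most $\min\{2,\chi^2(P\|Q)\}$, is jointly convex, is subadditive over products, and does not increase under post-processing. A bar denotes the average of a $+$ object and a $-$ object, as in $\bar P=(P^++P^-)/2$.

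\begin{lemma}\label{lem:hell}
Let $R_w^\pm$ and $P_a^\pm$ be distributions on finite sets, and let $g_\pm$ be probability densities on $\R$. Then
\begin{align}
\Hel^2\Big(\tfrac12\bigotimes_wR_w^++\tfrac12\bigotimes_wR_w^-,\ \bigotimes_w\bar R_w\Big)&\le2\Big(\sum_w\Hel^2(R_w^+,R_w^-)\Big)^2,\label{eq:prod}\\
\Hel^2\Big(\int\frac{g_+P_a^++g_-P_a^-}2\,da,\ \int\bar g\,\bar P_a\,da\Big)&\le\int(\sqrt{g_+}-\sqrt{g_-})^2\,\Hel^2(P_a^+,P_a^-)\,da.\label{eq:mix}
\end{align}
\end{lemma}

\begin{proof}
We use $\frac{(x-y)^2}{2(x+y)}\le(\sqrt x-\sqrt y)^2$. It gives $\delta_w:=\sum(R_w^+-R_w^-)^2/(4\bar R_w)\le\Hel^2(R_w^+,R_w^-)$, and clearly $\delta_w\le1$. The $\chi^2$ divergence between the two distributions in \eqref{eq:prod} is
\[
\tfrac12\prod_w(1+\delta_w)+\tfrac12\prod_w(1-\delta_w)-1\le\cosh\Big(\sum_w\delta_w\Big)-1.
\]
This proves \eqref{eq:prod} when $\sum\delta_w\le1$, and otherwise $\Hel^2\le2$ suffices. For \eqref{eq:mix}, reveal $a$. The two joint densities differ by $\frac14(g_+-g_-)(P_a^+-P_a^-)$, so their $\chi^2$ divergence is $\int\frac{(g_+-g_-)^2}{4\bar g}\sum\frac{(P_a^+-P_a^-)^2}{4\bar P_a}\,da$.
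\end{proof}

\section{Algorithm to test linear $k$-juntas}\label{sec:alg}

\begin{theorem}\label{thm:upper}
Let $k\ge1$, $s\ge1$ and $0<\epsilon<1$. The algorithm \textsf{Test-on-sphere} makes $s^{\alpha_k}\cdot\poly(k,1/\epsilon,\log 3s)$ non-adaptive queries to $f:\R^n\to\{-1,1\}$, where the polynomial is universal.
\begin{enumerate}
\item If $f$ is a linear $k$-junta and $\surf(f)\le s$, it accepts with probability at least $0.9$.
\item If $f$ is $\epsilon$-far from every linear $k$-junta $g$ with $\surf(g)\le(1+\epsilon)s$, it rejects with probability at least $0.9$.
\end{enumerate}
\end{theorem}

The algorithm is given in Figure~\ref{fig:main}, where $c_0$ is a small and $C_0$ a large absolute constant. Its parameters keep their values throughout this section.

\begin{figure}[ht]
\begin{framed}\small
\underline{\textsf{Inputs}}\quad rank $k$, surface area $s$, error $\epsilon$.

\smallskip
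\underline{\textsf{Parameters}}\quad $\eta=c_0\epsilon^2$,\quad $\theta=\eta^3/s$,\quad $m=\lceil(k\log(3s)/\eta)^{C_0}\rceil$.

\smallskip
\underline{\textsf{Testing algorithm}}
\begin{enumerate}
\item Using $O(\eta^{-8})$ pairs, estimate $\NS_\theta(f)$ to within $\eta^4/10$ with confidence $0.99$. Reject if the estimate exceeds $(1+\eta/2)\sqrt{2/\pi}\,\eta^3$.
\item Draw an $n\times m$ matrix $X$ of independent standard Gaussians. Define $F(z)=f(Xz)$ for $z\in\Sph$.
\item Run \textsf{Test-collisions} on $F$ if $k\le3$, and \textsf{Test-tilt} on $F$ if $k\ge4$. Return its answer.
\end{enumerate}
\end{framed}
\caption{The algorithm \textsf{Test-on-sphere}}\label{fig:main}
\end{figure}

We state a guarantee for each of the three steps, and deduce the theorem before proving them.

\begin{lemma}\label{lem:surface}
Suppose that $\NS_\theta(f)\le(1+\eta)\sqrt{2/\pi}\,\eta^3$ and $\dist_k(f)<\eta$. Then $f$ is $O(\sqrt\eta)$-close to a linear $k$-junta of surface area at most $(1+O(\sqrt\eta))s$.
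\end{lemma}

\begin{proposition}\label{prop:restrict}
Let $0<\xi,t_0\le1/10$, let $\Lambda=\log(1/(\xi t_0))$, and let $m\ge k^2(\Lambda/\xi)^{18}$ be any integer. If $f$ is Boolean and $\|f-P_{t_0}f\|_2\le\xi$, then $F(z)=f(Xz)$ satisfies $\E_X(\dist_k(f)-\dist_k(F))_+=O(\xi)$.
\end{proposition}

Let $H(c)$ be the average of $F$ over the cap of angular radius $\theta$ about $c\in\Sph$.

\begin{lemma}\label{lem:routines}
The routines \textsf{Test-collisions} (for $k\le3$) and \textsf{Test-tilt} are non-adaptive. They make $s^{k/2}\poly(m)$ and $s^{2-2/(k+2)}\poly(m)$ queries respectively. Each has the following properties.
\begin{enumerate}
\item If $f$ is a linear $k$-junta with $\surf(f)\le s$, it accepts with probability at least $0.95$ over $X$ and its own coins.
\item It rejects any fixed $F$ with $\dist_k(F)\ge\eta/2$ and $\E|F-H|\le\eta/4$ with probability at least $0.95$.
\end{enumerate}
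\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The query bound and the first item follow from Fact~\ref{fact:ledoux} and Lemma~\ref{lem:routines}. For the second item we may assume that $\NS_\theta(f)\le(1+\eta)\sqrt{2/\pi}\,\eta^3\le\eta^3$, since otherwise Step~1 rejects with probability $0.99$. If $c_0$ is small, Lemma~\ref{lem:surface} then forces $\dist_k(f)\ge\eta$.

Take $e^{-t_0}=\cos\theta$. Then $\|f-P_{t_0}f\|_2^2\le2\E|f-P_{t_0}f|\le4\eta^3$. So Proposition~\ref{prop:restrict} applies with $\xi=2\eta^{3/2}$ and $\Lambda=O(\log(s/\eta))$. For unit vectors $z,z'$ at angle $\phi$, the pair $(Xz,Xz')$ is distributed as $(x,x_\phi)$. Hence $\E_X\E|F-H|\le2\NS_\theta(f)\le2\eta^3$. By Markov's inequality, both hypotheses in the second item of Lemma~\ref{lem:routines} hold with probability $1-O(\sqrt\eta)\ge0.99$.
\end{proof}

\subsection{Grid functions and the collision test}

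For $0<a\le1$, let $\mathcal W_a$ be the set of $k\times m$ matrices with entries in $(a/m)\mathbb Z$ and rows of length at most $m$. Then $|\mathcal W_a|\le(3m^2/a)^{km}$. Each $W\in\mathcal W_a$ partitions $\Sph$ into \emph{cells} according to the value of $\lfloor Wz/a\rfloor\in\mathbb Z^k$. Let $\mathcal G_a$ be the class of Boolean functions that are constant on the cells of some $W\in\mathcal W_a$. All of them are linear $k$-juntas.

\begin{lemma}\label{lem:grid}
If $f$ is a linear $k$-junta with $\surf(f)\le s$, then with probability at least $0.98$ the function $F$ is $1600sa\sqrt k$-close to a member of $\mathcal G_a$.
\end{lemma}

\begin{proof}
Write $f(x)=g(Ox)$, where $O$ has $k$ orthonormal rows. Then $F(z)=g(Yz)$ for the Gaussian matrix $Y=OX$. Put $t=8a^2k$. By Fact~\ref{fact:ledoux}, $\E|g-P_tg|=\E|f-P_tf|\le8sa\sqrt k$. So, with probability $0.99$, the set of $z$ with $|g(Yz)-P_tg(Yz)|\ge1/2$ has measure at most $1600sa\sqrt k$.

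With probability $0.99$ the rows of $Y$ have length at most $m-1$. Rounding $Y$ then gives $W\in\mathcal W_a$ such that $a\lfloor Wz/a\rfloor$ is always within $2a\sqrt k$ of $Yz$. By \eqref{eq:grad}, the values of $P_tg$ at these two points differ by at most $1/2$. Outside the set above, $F(z)$ is therefore the sign of $P_tg(a\lfloor Wz/a\rfloor)$.
\end{proof}

We now define \textsf{Test-collisions}. Let $a=\eta/(10^5s\sqrt k)$. Each $W\in\mathcal W_a$ has at most $K=(2m/a+2)^k$ cells. If $z,z'$ lie in the same cell and $F(z)\ne F(z')$, let $\kappa_W(z,z')$ be the reciprocal of the measure of that cell. Otherwise let it be $0$. The routine draws two independent uniform samples of size $q=O(\sqrt K/\eta+\eta^{-2})$ and averages $\kappa_W$ over the $q^2$ pairs. It takes the median of $O(\log|\mathcal W_a|)$ repetitions, using the same queries for all $W$. It accepts if the median is at most $\eta/4$ for some $W$.

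\begin{proof}[Proof of Lemma~\ref{lem:routines} for \textsf{Test-collisions}]
The query bound holds because $k\le3$. If $p_C$ is the fraction of a cell $C$ on which $F=1$, then $\E\kappa_W=\sum_C\Pr[C]\cdot2p_C(1-p_C)$. This lies between one and two times the distance from $F$ to the Boolean functions that are constant on the cells of $W$. We have $\E\kappa_W^2\le K$, and $\E_{z'}\kappa_W(z,z')\le1$ for all $z$. So each average has variance at most $K/q^2+2/q$. Hence, with probability $0.99$, all medians are within $\eta/10$ of $\E\kappa_W$. In the first case Lemma~\ref{lem:grid} provides a $W$ with $\E\kappa_W\le\eta/25$. In the second case $\E\kappa_W\ge\eta/2$ for every $W$.
\end{proof}

\subsection{The tilt test}

The \emph{rim} of a center $c\in\Sph$ consists of the points $z=c\cos\theta+v\sin\theta$, where $v$ is a unit vector orthogonal to $c$. We sample it by taking $v$ uniform. Put $\mu(c)=\E_v[F(z)v]$. For a $k$-dimensional subspace $B\subset\R^m$ and $w\in\R^m$, define
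\[
\tilt_B(c,w)=|\Pi_{B^\perp}c|\cdot|\Pi_{(B+\R c)^\perp}w|.
\]
This is the area of the parallelogram spanned by $\Pi_{B^\perp}c$ and $\Pi_{B^\perp}w$. It is therefore $1$-Lipschitz in $w$. For $|w|\le1$, it is also $2$-Lipschitz in $\Pi_B$ with respect to the operator norm.

\begin{lemma}\label{lem:poincare}
If $\dist_k(F)\ge\eta/2$ and $\E|F-H|\le\eta/4$, then $\E_c\tilt_B(c,\mu(c))\ge1/(m^2s)$ for every $B$.
\end{lemma}

\begin{proof}
Suppose for the moment that $F$ is smooth and real-valued. When $c$ moves with velocity $w\perp c$, the rim moves at $z$ with outward normal velocity $\inp vw$. So the spherical gradient of $H$ is $\mu(c)$ multiplied by
\[
\frac{\sin^{m-2}\theta}{\int_0^\theta\sin^{m-2}\phi\,d\phi}\le\frac m\theta.
\]
Let $c,c'$ be uniform on $\Sph$, with the same projection to $B$ and independent given that projection. They lie on a sphere of radius $|\Pi_{B^\perp}c|$, whose tangent space at $c$ is $(B+\R c)^\perp$. Join them by a shortest arc of that sphere. By symmetry, the point at any fixed fraction of the arc is uniformly distributed. Integrating along the arc gives
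\[
\E|H(c)-H(c')|\le\frac{\pi m}\theta\,\E_c\tilt_B(c,\mu(c)).
\]
Both sides are continuous in $F\in L^1$, so this also holds for Boolean $F$. By \eqref{eq:dist},
\[
\E|F(c)-F(c')|=\E[1-(\Av_BF)^2]\ge1-\E|\Av_BF|\ge\eta.
\]
Hence $\E|H(c)-H(c')|\ge\eta/2$, and the expected tilt is at least $\eta\theta/(2\pi m)\ge1/(m^2s)$.
\end{proof}

The routine appears in Figure~\ref{fig:tilt}. It spreads its queries over dyadic scales following Levin's work investment strategy (see~\cite{Gol17}).

\begin{figure}[ht]
\begin{framed}\small
\underline{\textsf{Parameters}}

\smallskip
$\lambda=s^{2/(k+2)}$,\quad $\nu=m^2/\lambda$,\quad $\tau=1/(m^2s)$,\quad $J=\lceil\log_2(2/\tau)\rceil$.

If $\nu<1$, then $\mathcal G=\mathcal G_a$ with $a=4m\theta/\lambda$. Otherwise $\mathcal G$ consists of the constant function $1$.

For $1\le j\le J$:\quad $\rho_j=2^{-j}$,\quad $n_j=\lceil m^2\rho_j/\tau\rceil$,\quad $e_j=mn_j\nu$,\quad $q_j=\lceil m^3e_j/\rho_j^2\rceil$.

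\smallskip
\underline{\textsf{Testing algorithm}}
\begin{enumerate}
\item For each $j$, draw $n_j$ uniform centers, said to have \emph{scale} $j$. Query $F$ on two independent samples of size $q_j$ from the rim of each.
\item For each center $c$ of scale $j$, find $G_c\in\mathcal G$ that errs on at most an $e_j$ fraction of the first sample. Reject if there is none.
\item From the second sample, compute $\hat\mu(c)=\E_v[G_c(z)v]+\frac1{q_j}\sum_i(F(z_i)-G_c(z_i))v_i$. The first term needs no queries.
\item Accept if and only if some $k$-dimensional $B$ satisfies $\tilt_B(c,\hat\mu(c))\le\rho_j/4$ for all $j$ and all centers $c$ of scale $j$.
\end{enumerate}
\end{framed}
\caption{The routine \textsf{Test-tilt}}\label{fig:tilt}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:routines} for \textsf{Test-tilt}]
All queries are made in Step~1. Since $\rho_j\ge\tau/4$, we have $m^4s\le n_j/\rho_j\le2m^4s$. Thus $n_jq_j=O(m^4\nu(n_j/\rho_j)^2)$, and the total number of queries is $O(m^{15}s^2/\lambda)$, as claimed.

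\emph{Accuracy.} We claim that for any Boolean $F$, with probability $0.99$, either Step~2 rejects or
\begin{equation}\label{eq:acc}
|\hat\mu(c)-\mu(c)|\le\rho_j/4\qquad\text{for all $j$ and all centers $c$ of scale $j$.}
\end{equation}
There are $O(m^4s)$ centers. Since $s/\lambda=\lambda^{k/2}$, we have $e_j/\rho_j\ge m^7\lambda^{k/2}$. It follows that $e_j\ge\rho_j$ and $q_je_j\ge m^{17}\lambda^k$.

Suppose that $\nu<1$. On a rim, each coordinate of $Wz$ varies by at most $2m\theta$, so the rim meets at most $(\lambda/2+2)^k\le\lambda^k$ cells of $W$. Hence $\mathcal G$ has at most $|\mathcal W_a|2^{\lambda^k}\le\exp(m^2\lambda^k)$ restrictions to the rim. A restriction whose error on the rim exceeds $2e_j$ passes Step~2 with probability at most $\exp(-q_je_j/4)$. By a union bound, with probability $0.999$ every chosen $G_c$ has error at most $2e_j$ on its rim. If $\nu\ge1$, the same conclusion is trivial.

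Given such a $G_c$, the estimate $\hat\mu(c)$ is unbiased. Each coordinate of each summand is bounded by $2$ and has variance at most $8e_j$. By Bernstein's inequality, a coordinate of $\hat\mu(c)$ errs by more than $\rho_j/(4\sqrt m)$ with probability at most $2\exp(-\Omega(q_j\rho_j^2/(me_j)))\le2\exp(-\Omega(m^2))$. Another union bound proves the claim.

\emph{Completeness.} By Lemma~\ref{lem:grid}, with probability $0.98$ some $G\in\mathcal G$ is $\nu$-close to $F$. Each query is uniform on $\Sph$. So the empirical errors of $G$, summed over the centers of scale $j$, have expectation at most $n_j\nu=e_j/m$. Step~2 therefore rejects with probability at most $J/m\le0.01$.

The function $F$ is exactly a $B$-junta for some $k$-dimensional $B$. Negating the component of $v$ in $(B+\R c)^\perp$ preserves both the law of $v$ and the value $F(z)$. Thus $\tilt_B(c,\mu(c))=0$ for all $c$, and by \eqref{eq:acc} Step~4 accepts.

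\emph{Soundness.} Take a $\tau/32$-net of the rank-$k$ projections in the operator norm, of size $\exp(O(km\log(m/\tau)))$. Fix $B'$ in the net. The tilt is at most $1$ and $\rho_J\le\tau/2$, so Lemma~\ref{lem:poincare} gives
\[
\sum_{j=1}^J2\rho_j\Pr_c[\tilt_{B'}(c,\mu(c))>\rho_j]\ge\tau/2.
\]
For some $j$ the probability is at least $\tau/(4J\rho_j)$. The centers of that scale all miss the event with probability at most $\exp(-m^2/(4J))$. This is small enough for a union bound over the net. So with probability $0.99$, for \emph{every} $B$ there are a scale $j$ and a center $c$ of that scale with $\tilt_B(c,\mu(c))>\rho_j-\tau/16\ge3\rho_j/4$. By \eqref{eq:acc}, the routine rejects.
\end{proof}

\subsection{Certifying the surface area}

\begin{proof}[Proof of Lemma~\ref{lem:surface}]
Let $t=\eta^2/s^2$ and $h=P_tf$. By subadditivity, $\E|f-h|\le2\lceil\sqrt{2t}/\theta\rceil\NS_\theta(f)=O(\eta)$.

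Given $x_\phi$, the second derivative of $h(x_\phi)$ in $\phi$ has mean $-\mathcal Nh(x_\phi)$ and variance $2\|D^2h(x_\phi)\|_F^2$. By \eqref{eq:grad} and $\|\mathcal Nh\|_2\le1/t$, its $L^1$ norm is at most $2/t$. Also, $h(x_\theta)-h(x)$ is the image of $f(x_\theta)-f(x)$ under the operator $P_t$ on $\R^{2n}$, which contracts $L^1$. Taylor's formula now gives
\[
\theta\sqrt{2/\pi}\,\E|Dh|=\theta\,\E|\inp{Dh(x)}{y}|\le2\NS_\theta(f)+\theta^2/t.
\]
Therefore $\E|Dh|\le2s(1+2\eta)$.

Let $g$ be a Boolean $E$-junta that is $\eta$-close to $f$, with $\dim E\le k$, and put $h'=\Av_Eh$. By Jensen's inequality, $\E|Dh'|\le\E|Dh|$ and $\E|h'-g|\le\E|h-g|=O(\eta)$. Fact~\ref{fact:coarea} gives a level $a$ with $|a|\le1-\sqrt\eta$ and $\surf(\{h'>a\})\le s(1+2\eta)/(1-\sqrt\eta)$. The Boolean function that equals $1$ exactly on this set is an $E$-junta. It differs from $g$ only where $|h'-g|\ge\sqrt\eta$, and this set has measure $O(\sqrt\eta)$.
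\end{proof}

\section{Restriction to a random sphere}\label{sec:restrict}

This section proves Proposition~\ref{prop:restrict}. We split $f$ into a low-dimensional part and a remainder whose gradients have no preferred direction. The restriction nearly preserves the first part, and we show that the restricted remainder correlates with no junta. Put
\[
t_1=1/\xi,\qquad \delta=\xi^8/(k\Lambda^7),\qquad\beta=\xi/\Lambda.
\]
All integrals in $t$ run over $[t_0,t_1]$, so that $\int dt/t=\Lambda$.

\subsection{A regularity lemma}

For a subspace $V\subset\R^n$, let $\mathcal N_V$ be the operator $\mathcal N$ acting on the variables in $V^\perp$ only, and let $P^V_t=e^{-t\mathcal N_V}$. The next lemma is an energy increment argument in the style of~\cite{FK99}, applied to the gradient covariance studied in~\cite{DMN21}.

\begin{lemma}\label{lem:reg}
There is a subspace $V$ of dimension $\ell\le\Lambda/\delta$ such that $\int\|\partial_uP_t^Vf\|_2^2\,dt\le\delta$ for all unit vectors $u\perp V$.
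\end{lemma}

\begin{proof}
Let $\Phi(V)=\int\|P_t^Vf\|_2^2\,dt/t\in[0,\Lambda]$. If $V'=V+\R u$, then $\mathcal N_V=\mathcal N_{V'}+\partial_u^*\partial_u$, and the two summands commute. Applying $e^x\ge1+x$ on their joint eigenspaces gives
\[
\|P_t^{V'}f\|_2^2\ge\|P_t^Vf\|_2^2+2t\|\partial_uP_t^Vf\|_2^2.
\]
Start from $V=\{0\}$ and add a violating direction as long as one exists. Each step increases $\Phi$ by at least $2\delta$.
\end{proof}

Fix this $V$ and put $h_t=P_t^Vf$. In the rest of the section, $D$ differentiates along $V^\perp$ only, so that \eqref{eq:grad} holds for $h_t$. Comparing eigenvalues gives $\|f-h_{t_0}\|_2\le\|f-P_{t_0}f\|_2\le\xi$ and $\|h_{t_1}-\Av_Vf\|_2\le e^{-t_1}\le\xi$. Hence
\begin{equation}\label{eq:decomp}
f=\Av_Vf+R+f_{\mathrm{err}},\qquad R=\int\mathcal N_Vh_t\,dt,\qquad\|f_{\mathrm{err}}\|_2\le2\xi.
\end{equation}
Let $Y=\Pi_VX$ and $Z=\Pi_{V^\perp}X$. These are independent Gaussian matrices with $\ell$ and $n-\ell$ rows. Let $U\subset\R^m$ be the row space of $Y$. Below, $G$ ranges over the linear $k$-juntas $\Sph\to[-1,1]$.

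\begin{lemma}\label{lem:structured}
$\E_X\big(\sup_G\inp{(\Av_Vf)\circ X}{G}-(1-2\dist_k(f))\big)_+=O(\xi)$.
\end{lemma}

\begin{lemma}\label{lem:remainder}
$\E_X\sup_G|\inp{R\circ X}G|=O(\xi)$.
\end{lemma}

Since $\E_X\|f_{\mathrm{err}}\circ X\|_2\le2\xi$, Proposition~\ref{prop:restrict} follows from these two lemmas, \eqref{eq:decomp} and \eqref{eq:dist}.

\begin{proof}[Proof of Lemma~\ref{lem:structured}]
Write $G(z)=\tilde G(\sqrt m\,\Pi_Bz)$, where $\dim B\le k$ and $\tilde G:B\to[-1,1]$. The product $\Av_Vf(Yz)G(z)$ depends only on $\Pi_{U+B}z$. By Fact~\ref{fact:df}, replacing $\sqrt m\,z$ by a standard Gaussian $\zeta\in\R^m$ changes its mean by $O((\ell+k)/m)$.

The conditional expectation of $\tilde G(\Pi_B\zeta)$ given $\Pi_U\zeta$ is a function of $\Pi_B\Pi_U\zeta$. Since $\Pi_U\zeta$ is a linear function of $Y\zeta$, it equals $g(Y\zeta/\sqrt m)$ for a linear $k$-junta $g:V\to[-1,1]$. By Pinsker's inequality, $Y\zeta/\sqrt m$ is within total variation distance $O(\|YY^T/m-I\|_F)$ of a standard Gaussian on $V$. Under the standard Gaussian, $\E[g\,\Av_Vf]\le1-2\dist_k(f)$ by \eqref{eq:dist}. Neither error term depends on $G$. Finally, $\E\|YY^T/m-I\|_F^2=\ell(\ell+1)/m$ and $(\ell+k)/\sqrt m=O(\xi)$.
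\end{proof}

\subsection{The remainder correlates with no junta}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
The fibers of $z\mapsto\Pi_Uz$ are spheres of dimension $d=m-\ell-1\ge m/2$. The fiber through $z$ has radius $r=|\Pi_{U^\perp}z|$, unit normal $\hat z=\Pi_{U^\perp}z/r$ within $U^\perp$, and tangent space $T_z=(U+\R z)^\perp$. Let $\nabla$ and $\Delta$ be the gradient and Laplacian along the fibers, and let $\mathcal L=-\Delta/d$. The functions
\[
H_t=h_t\circ X,\qquad K_t=(\mathcal N_Vh_t)\circ X
\]
are smooth on each fiber, because $Yz$ is constant there. Put $w_t=\nabla H_t/\sqrt d=\Pi_{T_z}Z^TDh_t(Xz)/\sqrt d$. With $S_t=e^{-\beta^2t\mathcal L}$, we have $\inp{R\circ X}{G}=\int\inp{K_t}G\,dt$ and
\begin{equation}\label{eq:three}
\inp{K_t}G=\inp{(I-S_t)K_t}G+\inp{K_t-\mathcal LH_t}{S_tG}+\inp{\mathcal LH_t}{S_tG}.
\end{equation}
We bound each term by a quantity that does not depend on $G$. Let $e_1,\dots,e_d$ be an orthonormal basis of $T_z$. Given $Y$ and $z$, the vectors $Zz,Ze_1,\dots,Ze_d$ are independent standard Gaussians.

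\emph{First term.} As $(1-e^{-x})^2\le x$, we have $\|(I-S_t)K_t\|_2^2\le\beta^2t\|\nabla K_t\|_2^2/d$. By the independence just noted,
\[
\E_X\|\nabla K_t\|_2^2/d=\|D\mathcal N_Vh_t\|_2^2=\inp f{\mathcal N_V^3e^{-2t\mathcal N_V}f}\le t^{-3}.
\]
After integration in $t$, this term contributes at most $\beta\Lambda=\xi$ in expectation.

\emph{Second term.} Let $v=\hat z/r-z$. This vector is orthogonal to $z$ and to $T_z$, and $|v|^2=r^{-2}-1$ has mean $\ell/(m-\ell-2)$. Differentiating twice along great circles of the fiber gives
\[
\mathcal LH_t-K_t=\inp{Zv}{Dh_t}-\frac1d\sum_{i=1}^d\big(\inp{Ze_i}{D^2h_t\,Ze_i}-\tr D^2h_t\big),
\]
with the derivatives evaluated at $Xz$. Given $Y$, $z$ and $Zz$, the second moment of this expression is $|v|^2|Dh_t|^2+2\|D^2h_t\|_F^2/d$. By \eqref{eq:grad}, $\E_X\|K_t-\mathcal LH_t\|_2^2=O((\ell+1)/(mt^2))$. So this term contributes $O(\Lambda\sqrt{(\ell+1)/m})=O(\xi)$.

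\emph{Third term.} It equals $\E_z\inp{w_t}{g}$, where $g=\nabla S_tG/\sqrt d$ satisfies $\|g\|_2^2=\inp{S_tG}{\mathcal LS_tG}\le1/(\beta^2t)$. Choose $B\perp U$ of dimension at most $k$ such that $G$ is a $(U+B)$-junta. The operator $S_t$ commutes with the orthogonal maps that fix $U+B$ pointwise, so $S_tG$ is also a $(U+B)$-junta. Hence $g(z)$ lies in $B+\R\hat z$ and is orthogonal to $\hat z$.

Let $\kappa=|\Pi_B\hat z|^2$. Since $\Pi_{B^\perp}g$ is parallel to $\Pi_{B^\perp}\hat z$, orthogonality gives $|\Pi_{B^\perp}g|\sqrt{1-\kappa}\le|\Pi_Bg|\sqrt\kappa$. Equivalently, $|\Pi_{B^\perp}g|\le\sqrt\kappa\,|g|$. Therefore $|\inp{w_t}g|\le(|\Pi_Bw_t|+\sqrt\kappa\,|w_t|)\,|g|$. Put $M=\int\E_z[w_tw_t^T]\,dt$. We have $\tr(\Pi_BM)\le\sqrt k\|M\|_F$ and $\E_z\kappa^2\le k/d$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:third}
\int|\inp{\mathcal LH_t}{S_tG}|\,dt\le\frac{\sqrt{2\Lambda}}\beta\Big(\sqrt k\,\|M\|_F+\sqrt{k/d}\int\|w_t\|_4^2\,dt\Big)^{1/2}.
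\end{equation}
Here $\E_X\|w_t\|_4^4\le3/(2t)^2$, so the last integral has expectation at most $\Lambda$.

It remains to bound $\|M\|_F^2=\iint\E_{z,z'}\inp{w_t(z)}{w_{t'}(z')}^2\,dt\,dt'$, where $z,z'$ are independent. Put $a=Dh_t(Xz)$ and $a'=Dh_{t'}(Xz')$. Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $T_z\cap T_{z'}$, and complete it by $e$ in $T_z$ and by $e'$ in $T_{z'}$. Then
\[
d\,\inp{w_t(z)}{w_{t'}(z')}=\sum_{i<d}\inp{Ze_i}a\inp{Ze_i}{a'}+\inp e{e'}\inp{Ze}a\inp{Ze'}{a'}.
\]
Given $a$ and $a'$, the sum has mean $(d-1)\inp a{a'}$ and variance at most $2d|a|^2|a'|^2$. The last term has second moment $O(1/(tt'))$ by Cauchy--Schwarz, because $Ze$ is independent of $a$ and $Ze'$ is independent of $a'$. With $\Psi(x)=\int Dh_t(x)Dh_t(x)^T\,dt$, we obtain
\[
\E\|M\|_F^2\le2\,\E\inp{\Psi(Xz)}{\Psi(Xz')}+O(\Lambda^2/m).
\]
Given $z$ and $z'$, the Gaussians $Xz$ and $Xz'$ have correlation $\rho=\inp z{z'}$. The Hermite expansion of $\Psi$ bounds the expected inner product by $\|\E\Psi\|_F^2+|\rho|\,\E\|\Psi\|_F^2$. By \eqref{eq:grad}, $\|\Psi\|_F\le\tr\Psi\le\Lambda$. By Lemma~\ref{lem:reg}, $\E\Psi$ has operator norm at most $\delta$. Since $\E|\rho|\le m^{-1/2}$, we conclude that $\E\|M\|_F^2=O(\delta\Lambda+\Lambda^2/\sqrt m)$. The right side of \eqref{eq:third} thus has expectation
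\[
O\Big(\beta^{-1}\Lambda^{1/2}\big(k\delta\Lambda+k\Lambda^2/\sqrt m\big)^{1/4}\Big)=O(\xi).\qedhere
\]
\end{proof}

\section{A lower bound on the exponent of the surface area}\label{sec:lb}

Let $\beta_k=\alpha_k$ for $k\ne4$, and let $\beta_4=8/5$. The notation of this section is independent of that in the previous two.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is $\epsilon_k>0$ such that the following holds for every $\delta>0$, all sufficiently large $s$ and all $n>k$. Suppose that a non-adaptive algorithm accepts each linear $k$-junta of surface area at most $s$, and rejects each $f$ with $\dist_k(f)\ge\epsilon_k$, with probability at least $2/3$. Then it makes at least $s^{\beta_k-\delta}$ queries.
\end{theorem}

We may take $n=k+1$. Indeed, adding irrelevant coordinates preserves surface area. It also preserves $\dist_k$, because fixing coordinates of a linear $k$-junta leaves a linear $k$-junta.

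\paragraph{Parameters.}
Fix a multiple $N$ of $k+2$, and let the integer $b$ tend to infinity. We write $X\lesssim Y$ if $X\le CY$ for a constant $C=C(k,N)$. We write $X\lessapprox Y$ if $X\lesssim b^{C'}Y$ for a constant $C'$ that depends on $k$ but \emph{not on $N$}. Set
\[
S=b^N,\qquad Q_0=S^{\beta_k},\qquad J=2N,\qquad
h=\begin{cases}0&k\le4,\\ 2N/(k+2)&k\ge5,\end{cases}\qquad p=b^{-h}.
\]
For $0\le j\le J$, set $T_j=b^{-j}$. Set $\ell_j=T_j/(pS)$ if $j\le h$, and $\ell_j=T_j/S$ if $j>h$. Then $\ell_h=1/S$, and $\ell_j\le T_j\ell_0$ for all $j$. We record that
\begin{equation}\label{eq:params}
Q_0=p^{-(k+1)},\qquad\ell_0=p^{k/2},\qquad Q_0\,p\,\ell_0^2=1\qquad\text{when }k\ge5.
\end{equation}
For every $k$ we have $Q_0^2\ell_0^k\le1$. This is because $2\beta_k\le k$ for $k\le4$, and $k^2/2\ge2k+2$ for $k\ge5$.

\paragraph{The two distributions.}
The \emph{nodes of level $j$} are the grid cubes of side $\ell_j$ in $[0,1)^k$. They form a forest under inclusion, with roots at level $0$ and leaves at level $J$. For a node $v$ of level $j$ we write $T_v=T_j$. Nodes of level $h$ are called \emph{cells}. Draw the following independently:
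\begin{itemize}
\item a uniform slope $u\in[0,1]^k$;
\item a uniform sign $\omega_c$ for each cell $c$;
\item a uniform $\xi_v\in[-5,5)$ for each root $v$;
\item for each other node $v$, a number $\xi_v$ with density $\varphi(a)\propto(1-a^2)_+^4$.
\end{itemize}
If $y$ lies in the nodes $v_0\supset\dots\supset v_J$, put $G(y)=\xi_{v_0}+\sum_{j=1}^JT_{j-1}\xi_{v_j}$ and $\omega(y)=\omega_{v_h}$. Each $G(y)$ is uniform modulo $10$, and $G$ varies by at most $3T_v$ on a node $v$. Let $\sqw(a)=(-1)^{\lfloor a/10\rfloor}$. For $(x,t)\in\R^k\times\R$, put $y=x-tu$ and define
\[
\fy(x,t)=\omega(y)\,\sqw(G(y)),\qquad\fn(x,t)=\omega(y)\,\sqw(G(y)+t)
\]
if $y\in[0,1)^k$. Both functions equal $1$ otherwise. We call $t$ the \emph{time}. The function $\fy$ is always a linear $k$-junta.

\begin{proposition}\label{prop:indist}
There is a constant $C_k$, independent of $N$, such that for any fixed set of $Q\le Q_0b^{-C_k}$ query points, the answers of $\fy$ and of $\fn$ have total variation distance $o(1)$.
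\end{proposition}

\begin{proposition}\label{prop:valid}
With probability at least $0.99$, $\surf(\fy)\lesssim bS$. With probability $1-o(1)$, $\dist_k(\fn)\ge\epsilon_k$, where $\epsilon_k>0$ depends only on $k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $s$, take the largest $b$ for which the surface area bound in Proposition~\ref{prop:valid} is at most $s$. Then $s\lesssim b^{N+1}$. By the two propositions and Yao's principle, the algorithm needs more than $b^{N\beta_k-C_k}\gtrsim s^{(N\beta_k-C_k)/(N+1)}$ queries. Now choose $N$ large in terms of $k$ and $\delta$.
\end{proof}

\subsection{A recursion on the tree}

Fix the slope $u$ and the queries $(x_i,t_i)$, and put $y_i=x_i-t_iu$. We write $i\in v$ when $y_i\in v$, and we consider only nodes that contain a query. Let $n_v$ be the number of queries in $v$. Let $\bar t_v$ be their mean time, and let $\Delta_v$ be the difference between their largest and smallest times. For a child $w$ of $v$, put $d_w=\bar t_w-\bar t_v$ and $\pi_w=\min\{1,n_wp/T_w\}$. With sums over the children $w$ of $v$, define
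\[
I_v=\sum_w\pi_w\frac{d_w^2}{T_v^2},\qquad A_v=I_v+\kappa_v\sum_wA_w,\qquad
\kappa_v=\begin{cases}b^{-3}&\text{if $v$ has level less than $h$,}\\ b^{-1}&\text{otherwise.}\end{cases}
\]
Writing $\hat T_v=\max\{T_v,p\}$ and unrolling the recursion gives
\begin{equation}\label{eq:unroll}
A_v=\sum_{w\subseteq v}\frac{T_w\hat T_w^2}{T_v\hat T_v^2}\,I_w.
\end{equation}

\begin{lemma}\label{lem:tree}
Suppose that $\Delta_v\le T_v$ for all $v$. Then, given $u$, the answers of $\fy$ and $\fn$ have total variation distance $\lesssim QT_J+b\sqrt{\Sigma_1+\Sigma_2}$, where
\[
\Sigma_1=\sum_vT_vA_v^2,\qquad\Sigma_2=\sum_vT_vA_v(\Delta_v/T_v)^2.
\]
\end{lemma}

\begin{proof}
Keeping $y_i$ fixed, replace each $t_i$ by the mean time of its leaf. This changes each answer with probability at most $T_J$, and there is now one answer per leaf.

For a node $v$, a number $a$ and $\sigma\in\{-1,0,1\}$, consider the following experiment. Give $v$ the \emph{state} $a$. Pass states down the tree, adding $T_{v'}\xi_w+\sigma d_w$ in going from a node $v'$ to its child $w$. Each leaf under $v$ outputs the sign of its state. If $v$ has level at most $h$, this output is also multiplied by the sign $\omega_c$ of the leaf's cell. Let $P^\sigma_{v,a}$ be the law of the outputs. It has three properties.
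\begin{enumerate}
\item[(P1)] If $|a|>3T_v$, then $P_{v,a}^\sigma$ does not depend on $\sigma$, since no state below $v$ changes sign.
\item[(P2)] If $v$ has level at most $h$, then $P_{v,a}^\sigma=P_{v,-a}^{-\sigma}$. To see this, negate all the $\xi_w$ and $\omega_c$.
\item[(P3)] For probability densities $g$ and $g'$, $\ \Hel^2(\int gP^\sigma_{w,a}\,da,\int g'P_{w,a}^\sigma\,da)\lesssim\pi_w\Hel^2(g,g')$.
\end{enumerate}
Property (P3) needs proof only when $\pi_w$ is small, and then $w$ has level less than $h$. The state of each cell under $w$ has density $O(1/T_w)$, and at most $n_w$ of these cells contain queries. So, whatever $a$ is, with probability $1-O(\pi_w)$ all their states lie outside $[-3p,3p]$. Given that event, the outputs consist of one independent uniform sign per cell. Thus all the laws $P_{w,a}^\sigma$ share a common mixture component of weight $1-O(\pi_w)$. Convexity and post-processing give (P3).

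Define
\[
\mathsf a_v=\sup_a\Hel^2(P_{v,a}^+,P_{v,a}^-),\qquad\mathsf e_v=\sup_a\Hel^2(\bar P_{v,a},P_{v,a}^0).
\]
Both vanish at leaves. Fix an internal node $v$ with state $a_0$, and write $T=T_v$. Its child $w$ receives a state with density $g_\sigma(a)=T^{-1}\varphi((a-a_0-\sigma d_w)/T)$. The outputs under $w$ have law $R_w^\sigma=\int g_\sigma P^\sigma$, where we abbreviate $P^\sigma=P_{w,a}^\sigma$ and omit $da$. The law $P^\sigma_{v,a_0}$ is $\bigotimes_wR_w^\sigma$, followed by multiplication by a random sign if $v$ is a cell. That last operation can only decrease distances.

The function $\sqrt{g_\sigma}$ is $O(T^{-3/2})$-Lipschitz and is supported on an interval of length $2T$. Also $g_\sigma\lesssim1/T$ and $|d_w|\le T$. We claim that
\begin{equation}\label{eq:kernel}
\Hel^2(g_\pm,g_0)\lesssim d_w^2/T^2,\qquad\Hel^2(\bar g,g_0)\lesssim d_w^4/T^4.
\end{equation}
The first bound follows from the Lipschitz estimate. For the second, rescale to $T=1$ and put $\psi_\sigma=\sqrt{g_\sigma}$. Then
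\[
|\sqrt{\bar g}-\psi_0|\le|\bar\psi-\psi_0|+(\sqrt{\psi_+}-\sqrt{\psi_-})^2\lesssim d_w^2,
\]
because $\psi_0'$ and $\sqrt{\psi_0}$ are Lipschitz.

\emph{The first-order recursion.} By (P3) and \eqref{eq:kernel},
\[
\Hel^2(R_w^+,R_w^-)\lesssim\pi_wd_w^2/T^2+\Hel^2\big(\textstyle\int g_0P^+,\int g_0P^-\big).
\]
By convexity and (P1), the last term is at most $\mathsf a_w\int_{|a|\le3T/b}g_0\lesssim\mathsf a_w/b$. We can do better if $v$ has level less than $h$. Put $\check g_0(a)=g_0(-a)$. By (P2), $\int g_0P^\pm=\frac12\int(g_0P^\pm+\check g_0P^\mp)$. By \eqref{eq:mix} and (P1), the squared distance from each of these two laws to $\frac12\int(g_0+\check g_0)\bar P$ is at most
\[
\mathsf a_w\int_{|a|\le3T/b}(\sqrt{g_0}-\sqrt{\check g_0})^2\lesssim\mathsf a_w\int_{|a|\le3T/b}\frac{a^2}{T^3}\,da\lesssim\frac{\mathsf a_w}{b^3}.
\]
In both cases $\sum_w\Hel^2(R_w^+,R_w^-)\lesssim I_v+\kappa_v\sum_w\mathsf a_w$. The depth $J$ does not depend on $b$, so induction gives
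\begin{equation}\label{eq:first}
\mathsf a_v\le\sup_{a_0}\sum_w\Hel^2(R_w^+,R_w^-)\lesssim A_v.
\end{equation}

\emph{The second-order recursion.} Pass from $\bar R_w$ to $\int\bar g\bar P$, then to $\int\bar gP^0$, and then to $R_w^0$. The first step is bounded by \eqref{eq:mix} and (P1), the second by convexity and (P1), and the third by (P3) and \eqref{eq:kernel}. This gives
\[
\Hel^2(\bar R_w,R_w^0)\lesssim\frac{d_w^2}{T^2}\cdot\frac{\mathsf a_w}b+\frac{\mathsf e_w}b+\pi_w\frac{d_w^4}{T^4}.
\]
Combining this with \eqref{eq:prod}, \eqref{eq:first} and $|d_w|\le\Delta_v$, we get
\[
\mathsf e_v\lesssim A_v^2+b^2A_v(\Delta_v/T_v)^2+\frac1b\sum_w\mathsf e_w.
\]
Multiply by $T_v$, note that $T_v/b=T_w$, and iterate. The result is $\sum_{v\text{ a root}}\mathsf e_v\lesssim b^2(\Sigma_1+\Sigma_2)$.

\emph{The roots.} Different roots have independent answers. For a root $v$, reduce $\xi_v+\bar t_v$ modulo $10$ to a number $a\in[-5,5)$. This number is uniform, and the sign lost in the reduction is absorbed by the $\omega_c$. All states below $v$ then lie in $[-8,8]$, where $\sqw$ is the sign function. So the answers of $\fn$ under $v$ have law $\frac1{10}\int_{-5}^5P^+_{v,a}\,da$, which equals $\frac1{10}\int_{-5}^5\bar P_{v,a}\,da$ by (P2). The answers of $\fy$ have law $\frac1{10}\int_{-5}^5P^0_{v,a}\,da$. These two laws are at squared Hellinger distance at most $\mathsf e_v$. Summing over the roots proves the lemma.
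\end{proof}

\subsection{Averaging over the slope}

We now prove Proposition~\ref{prop:indist}. It suffices to show that, with probability $1-o(1)$ over $u$, the distance given $u$ is $\lessapprox\sqrt{Q/Q_0}$. Since $\lessapprox$ absorbs a factor $b$, it absorbs $\log S$. For the same reason, by Markov's inequality, a $\lessapprox$ bound on an expectation over $u$ also holds with probability $1-O(1/b)$.

If $t_i\ne t_{i'}$, then $(y_i-y_{i'})/(t_i-t_{i'})$ is uniform in a unit cube. Therefore
\begin{equation}\label{eq:collide}
\Pr_u\big[\|y_i-y_{i'}\|_\infty\le\ell\big]\le\big(2\ell/|t_i-t_{i'}|\big)^k.
\end{equation}
Let $\lambda_i$ be the maximum of $|t_i-t_{i'}|/\|y_i-y_{i'}\|_\infty$ over all $i'$ with $t_{i'}\neq t_i$, or $0$ if there is no such $i'$. By \eqref{eq:collide}, $\Pr[\lambda_i>\lambda]\le Q(2/\lambda)^k$. Integrating this tail gives
\begin{equation}\label{eq:moments}
\E\lambda_i^r\lesssim Q^{r/k}\quad\text{for fixed }r<k,\qquad\qquad\E\min\{\lambda_i,S\}^k\lesssim Q\log S.
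\end{equation}
Except with probability $Q^2(2\ell_0)^k\lesssim(Q/Q_0)^2$, all the $\lambda_i$ are at most $1/\ell_0\le S$. We work on this event from now on. On it $\Delta_v\le T_v$ for every node, so Lemma~\ref{lem:tree} applies to any subset of the queries. We also have
\begin{equation}\label{eq:spread}
\Delta_v/T_v\le2\ell_0\lambda_i\qquad\text{for every }i\in v.
\end{equation}
Since $QT_J\le Q/Q_0$, our goal is the bound $\Sigma_1+\Sigma_2\lessapprox Q/Q_0$.

\begin{proof}[Proof of Proposition~\ref{prop:indist} for $k\le4$]
Here $p=1$, $\ell_0=1/S$, and each node has at most $b^k$ children. Thus $I_w\le b^k(\Delta_w/T_w)^2$. Put $\lambda_w=\min_{i\in w}\lambda_i$. By \eqref{eq:unroll} and \eqref{eq:spread},
\[
A_v+(\Delta_v/T_v)^2\lessapprox S^{-2}\sum_{w\subseteq v}\frac{T_w}{T_v}\lambda_w^2.
\]
Let $r=4,\,4,\,3,\,8/3$ for $k=1,2,3,4$ respectively. Then $k(1-2/r)\le1$. At a given level, $v$ has at most $(T_v/T_w)^k$ descendants $w$. By H\"older's inequality, that level contributes at most $(\sum_w\lambda_w^r)^{2/r}\le(\sum_{i\in v}\lambda_i^r)^{2/r}$ to the sum. Now square, and sum over the nodes $v$ of each level. Since $4/r\ge1$ and $T_v\le1$, we obtain $\Sigma_1+\Sigma_2\lessapprox S^{-4}\|\lambda\|_r^4$, where $\|\lambda\|_r^r=\sum_i\lambda_i^r$.

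For $k\le3$ we have $r\ge k$, and \eqref{eq:moments} gives $\|\lambda\|_r\le\|\lambda\|_k\lessapprox Q^{2/k}$. For $k=4$ it gives $\|\lambda\|_r\lessapprox Q^{1/r+1/4}=Q^{5/8}$. In every case $\|\lambda\|_r\lessapprox Q^{1/\beta_k}$. Hence $\Sigma_1+\Sigma_2\lessapprox(Q/Q_0)^{4/\beta_k}\le Q/Q_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indist} for $k\ge5$]
\emph{Removing dense clusters.} For $j\le h$, call a query \emph{$j$-crowded} if more than $Q_0T_j$ queries lie within sup-norm distance $2\ell_j$ of it in $\R^{k+1}$. This notion does not depend on $u$. Call a node of level $j\le h$ \emph{bad} if it contains a $j$-crowded query or more than $Q_0T_j$ queries.

A maximal family of $j$-crowded queries with mutual distances exceeding $4\ell_j$ has at most $Q/(Q_0T_j)$ members. Every $j$-crowded query has its $y$ within $8\ell_j$ of the $y$ of some member. So the number of bad nodes of level $j$ is $\lesssim Q/(Q_0T_j)$.

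Under either distribution, the arguments of $\sqw$ at the queries in a node $v$ lie within $4T_v$ of a number that is uniform modulo $10$. So $\sqw$ is constant on them except with probability $O(T_v)$. Hence, except with probability $\lesssim Q/Q_0$, the answers are constant on each cell inside a bad node. In each such cell, replace all the answers by the first one. The signs $\omega_c$ make these values uniform, independent of each other, and independent of all remaining answers. We may therefore discard the queries in bad nodes, at a cost $\lesssim Q/Q_0$ in total variation.

From now on all node statistics refer to the surviving queries. No survivor is $j$-crowded for any $j$, and $n_v\le Q_0\hat T_v$ for every node.

\emph{Two moment bounds.} Fix a query $i$ that is not $j$-crowded for any $j$. For every $L>0$, at most $bQ_0p\max\{1,SL\}$ queries lie within distance $2L$ of it. To see this, round $L$ up to one of $\ell_h,\dots,\ell_0$, or use $Q\le Q_0$ if $L>\ell_0$. Now let $L\ge\ell_j$. A query $i'$ with $|t_i-t_{i'}|\le L$ can share a node of level $j$ with $i$ only if it lies within distance $2L$ of $i$. By \eqref{eq:collide},
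\begin{equation}\label{eq:partners}
\E_u\#\{i'\text{ in the level-$j$ node of }i:\ L/2<|t_i-t_{i'}|\le L\}\lessapprox Q_0\,p\max\{1,SL\}(\ell_j/L)^k.
\end{equation}
Let $V_v=\sum_{i\in v}(t_i-\bar t_v)^2$. We claim that, with probability $1-o(1)$,
\begin{align}
\sum_{v\text{ of level }j}V_v^2&\lessapprox QQ_0T_j^5\ell_0^4&&\text{for }j\le h,\label{eq:V}\\
\sum_{w\text{ of level }j}\Delta_w^4&\lessapprox QT_j^4\ell_0^4&&\text{for }j>h.\label{eq:Delta}
\end{align}
Time differences within a node are at most $1$, so only $O(\log S)$ dyadic values of $L$ occur below.

By Cauchy--Schwarz, $V_v^2\le\sum_{i,i'\in v}(t_i-t_{i'})^4$. Pairs with time difference at most $\ell_j$ contribute at most $QQ_0T_j\ell_j^4$ to \eqref{eq:V}. For $L\ge\ell_j$ we have $p\max\{1,SL\}=T_jL/\ell_j$. By \eqref{eq:partners}, pairs with time difference in $(L/2,L]$ contribute $\lessapprox QQ_0T_j\ell_j^4(\ell_j/L)^{k-5}$ in expectation. Since $k\ge5$ and $\ell_j=T_j\ell_0$, this proves \eqref{eq:V}.

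For \eqref{eq:Delta}, put $L_0=T_j\ell_0=\ell_j/p\le1/S$. Nodes with $\Delta_w\le L_0$ contribute at most $QL_0^4$. For $L\ge L_0$, use $Q_0p^{k+1}=1$ and $\max\{1,SL\}\le L/L_0$ in \eqref{eq:partners}. This shows that the expected number of nodes with $\Delta_w\in(L/2,L]$ is $\lessapprox Q(L_0/L)^{k-1}$. Since $k-1\ge4$, this proves \eqref{eq:Delta}.

\emph{Summing up.} Suppose that $w$ has level at most $h$. Its children $w'$ satisfy $\pi_{w'}\le bn_{w'}p/T_w$ and $\sum_{w'}n_{w'}d_{w'}^2\le V_w$, so $I_w\le bpV_w/T_w^3$. Moreover, the $V_w$ of the descendants of $v$ at any one level sum to at most $V_v$. If instead $w$ has level greater than $h$, it has at most $b^k$ children, so $I_w\le b^k(\Delta_w/T_w)^2$. Substituting into \eqref{eq:unroll},
\begin{equation}\label{eq:A}
A_v\lessapprox\mathbf 1_{\{T_v\ge p\}}\frac{pV_v}{T_v^3}+\frac{p^2}{T_v\hat T_v^2}\sum_{w\subseteq v,\ T_w<p}\frac{\Delta_w^2}{T_w}.
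\end{equation}
By \eqref{eq:V} and \eqref{eq:params}, the first term contributes $\lessapprox QQ_0p^2\ell_0^4=Q/Q_0$ to $\Sigma_1$. For the second term, fix the levels of $v$ and $w$. The inner sum has at most $n_v\le Q_0\hat T_v$ terms. By Cauchy--Schwarz and \eqref{eq:Delta}, these two levels contribute
\[
\lessapprox T_v\cdot\frac{p^4}{T_v^2\hat T_v^4}\cdot Q_0\hat T_v\cdot QT_w^2\ell_0^4
=QQ_0\ell_0^4\,\frac{p^4T_w^2}{T_v\hat T_v^3}\le QQ_0p^2\ell_0^4=\frac Q{Q_0},
\]
where we used $T_w^2\le pT_v$ and $\hat T_v\ge p$. Thus $\Sigma_1\lessapprox Q/Q_0$.

Finally, \eqref{eq:A} and \eqref{eq:spread} give $T_vA_v\lessapprox p\ell_0^2\sum_{i\in v}\lambda_i^2$. Using \eqref{eq:spread} once more, and then \eqref{eq:moments} and \eqref{eq:params},
\[
\Sigma_2\lessapprox p\ell_0^4\sum_i\lambda_i^4\lessapprox p\ell_0^4Q^{1+4/k}\le\frac Q{Q_0}\,p^{\,k-4-4/k}\le\frac Q{Q_0}.
\]
The last step holds because $k\ge5$.
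\end{proof}

\subsection{Surface area of $\fy$ and distance of $\fn$}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
The map $(x,t)\mapsto y$ is $O(\sqrt k)$-Lipschitz, and under the Gaussian measure $y$ has density at most $1$. So, up to a constant, $\surf(\fy)$ is at most the Euclidean area of the grid faces in $\R^k$ across which $\fy$ changes value. The faces of the cells have total area $\lesssim S$. For $j\ge h$, the faces of the nodes of level $j+1$ have total area $\lesssim1/\ell_{j+1}=bS/T_j$. Those interior to a node $v$ of level $j$ matter only if $\sqw\circ G$ is not constant on $v$, and this has probability $O(T_j)$. The expected area is therefore $\lesssim bS$, and Markov's inequality gives the first claim.

For the second claim, use the coordinates $(y,t)$. This change of variables has unit Jacobian. For $e=(e_y,e_t)$ with $\|e_y\|_\infty\le1/S$ and $|e_t|\le10$, let $\Phi(e)$ be the Lebesgue measure of
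\[
\{z\in[0,1)^k\times[0,10]:\ \fn(z)\ne\fn(z+e)\}.
\]
A linear $k$-junta $g$ on $\R^{k+1}$ is invariant along some line. If $e$ lies on that line, then $\Pr[\fn\ne g]\ge c_k\Phi(e)$. Here $c_k>0$ depends only on $k$, because the Gaussian density is bounded below on the bounded region involved. Every line through the origin contains a vector $e$ of one of the following two kinds.

(i) \emph{$e_t=5$ and $\|e_y\|_\infty\le1/(2S)$.} For at least a $2^{-k}$ fraction of $y$, the points $y$ and $y+e_y$ lie in the same cell. The two arguments of $\sqw$ then differ by a number in $[2,8]$. So the two values differ for a set of times of length at least $2$. Hence $\Phi(e)\ge2^{1-k}$ always.

(ii) \emph{$\|e_y\|_\infty=1/S$ and $|e_t|\le10$.} For all but an $O(k/S)$ fraction of $y$, the points $y$ and $y+e_y$ lie in two different cells. So, given $u$ and $G$, we have $\E\Phi(e)\ge4$. Each of the $S^k$ signs $\omega_c$ affects $\Phi(e)$ by at most $20S^{-k}$. By the bounded differences inequality, $\Phi(e)\ge3$ except with probability $\exp(-S^k/200)$. The function $\fn$ is constant on the product of a leaf with each of a sequence of consecutive time intervals of length $10$. So $\Phi$ is Lipschitz with constant $\lesssim1/\ell_J=S^3$. A union bound over a net of size $S^{O(k)}$ shows that, with probability $1-o(1)$, $\Phi(e)\ge2$ for all $e$ of this kind.

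We may thus take $\epsilon_k=2^{1-k}c_k$.
\end{proof}

\end{document}
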